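# Instrumental variables with hidden first-stage spillovers: A minimax viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Wainwright and Newey bound the error of the just-identified instrumental variable estimator assuming that the scores, but not the covariates, are independent across units. We show that this generality has a price. Suppose that there are $n$ units and $d$ covariates, that each unit may depend on one unknown other unit, and that instruments and scores have $q\ge2$ bounded moments in every direction. For $d\log n\le cn$, every estimator of a single coefficient has worst-case error at least of order
$$\frac1{\sqrt n}+\frac{\sqrt{d\min\{d,n^{2/q}\}}}{n}.$$
We give matching upper bounds, for unknown dependency graphs of any fixed degree, when $d\le n^{2/q}$ or $d\log n\le cn^{1-1/q}$. They assume boundedness conditions and a uniformly positive definite first stage, and in the second range the estimator is not computationally efficient. In this model, $\sqrt n$-consistency is possible exactly when $d\lesssim n^{\max\{1/2,\,1-2/q\}}$, whereas $d\log n\le cn$ suffices if the graph is known. Thus the quadratic barrier $d^2\lesssim n$ binds all estimators if and only if $q\le4$.

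## 1 Introduction

An instrumental variable (IV) analysis rests on the orthogonality of the instrument $Z_i$ and the noise $\varepsilon_i$. It needs no model of how the covariates $X_i$ were chosen. This is useful when treatment choices spill over: whether one person takes up a program may depend on what was offered to a friend, and the friendship is usually not recorded.

Xia, Wainwright and Newey [XWN24] give a finite-sample theory with this feature. They require the scores $Z_i\varepsilon_i$ to be independent, and allow the covariates to be dependent. Their bound for one coefficient is the classical $n^{-1/2}$ term plus a term involving the trace of the asymptotic covariance. With strong instruments, the extra term is of order $d/n$. They give numerical evidence that the IV estimate depends on this trace, and their first multivariate confidence bound requires $d^2/n\to0$.

Work on i.i.d. samples suggests that this *quadratic barrier* is a defect of the estimator. The jackknife relaxes it to roughly $d^{3/2}\ll n$ for Z-estimators, including IV [LSMDW24]. For least-squares coefficients, corrections based on higher-order influence functions [RLTV08] reach $d\log^2n\ll n$ under fourth moments [CK26]. Minimax rates for linear regression with $d\asymp n$ appear in [Lu26].

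Less is known for dependent covariates. In time series regression, feedback from past errors causes a bias of order $d/n$, which can be corrected using the known time order [MS25]. If each covariate may adapt to the entire past, then every estimator can lose a factor $\sqrt d$ [Lat23, KDLMW21]. These results leave open whether sparse dependence, under which the sample first stage concentrates as usual, costs anything at all.

### 1.1 Our contributions

We show that one unknown neighbor per unit makes the term $d/n$ unavoidable for every estimator, whenever $d\le n^{2/q}$ and $d\log n\le cn$ (Theorem 1). Under second moment conditions, the trace term of [XWN24] is therefore minimax optimal.

With more moments, the worst-case trace $d$ can be replaced by $\min\{d,n^{2/q}\}$, and by nothing of smaller order. We attain this rate for $d\log n\le cn^{1-1/q}$, under the assumptions of Section 2.2 (Theorem 2). This range is wide enough to locate the threshold for $\sqrt n$-consistency for every $q$ (Corollary 1).

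Finally, a confidence interval that is valid under hidden spillovers must pay nearly the same price at some distribution with fully independent units (Theorem 3).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, and $[n]=\{1,\dots,n\}$. Total variation distance is denoted by $\mathrm{TV}$. The positive constants $c,C$ may change between lines, and depend only on the parameters $(m,q,\sigma)$ introduced below. We take $n\ge2$, so that $d\log n\le cn$ with small $c$ forces $n$ to be large.

### 1.3 Paper organization

Section 2 sets up the model. Section 3 gives the bounds for estimation, and Section 4 treats confidence intervals. Section 5 lists open questions. Proofs are in the appendices.

## 2 Background

### 2.1 Standard instrumental variables

We observe $O_i=(y_i,X_i,Z_i)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ for $i\in[n]$, where
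$$y_i=\langle X_i,\beta^*\rangle+\varepsilon_i,\qquad \mathbb E[Z_i\varepsilon_i]=0 .$$
The target is $\tau=\beta^*_1$. Put $\widehat\Gamma=\frac1n\sum_iZ_iX_i^T$ and $\Gamma=\mathbb E\widehat\Gamma$. The IV estimate is $\widehat\beta=\widehat\Gamma^{-1}\frac1n\sum_iZ_iy_i$.

Let $\mathbf L$ be the covariance of $n^{-1/2}\sum_i\Gamma^{-1}Z_i\varepsilon_i$. For independent bounded scores, the main terms in Theorem 2 of [XWN24] are
$$\sqrt n\,|\widehat\beta_1-\tau|\lesssim\sqrt{\mathbf L_{11}}+\|e_1^T(\widehat\Gamma^{-1}\Gamma-I)\|\sqrt{\operatorname{trace}(\mathbf L)}.\tag{1}$$
With strong instruments, the two factors in the last term are typically of order $\sqrt{d/n}$ and $\sqrt d$.

### 2.2 Instrumental variables and hidden spillovers

A graph on $[n]$ is a *dependency graph* if $(O_i)_{i\in I}$ and $(O_i)_{i\in J}$ are independent whenever $I$ and $J$ are disjoint and no edge joins them. Fix an integer $m\ge0$ and real numbers $q,\sigma\ge2$. Let $\mathcal P_m$ be the set of joint laws that satisfy the IV model and the following conditions.

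- **(A1)** The pairs $(Z_i,\varepsilon_i)$ are independent, and $\|\beta^*\|\le1$.
- **(A2)** Almost surely $\|Z_i\|,\|X_i\|\le\sigma\sqrt d$. For every unit vector $v$,
$$\|\langle v,Z_i\rangle\|_{L^q}\le\sigma,\qquad\|\langle v,Z_i\rangle\varepsilon_i\|_{L^q}\le\sigma,\qquad\|\langle v,X_i\rangle\|_{L^2}\le\sigma .$$
- **(A3)** For every unit vector $v$, we have $v^T\Gamma v\ge1/\sigma$.
- **(A4)** There is a dependency graph $G^*$ of maximum degree at most $m$.

As in [XWN24], the units need not be identically distributed. By (A3), the instruments are strong. The class $\mathcal P_0$ has independent units, and $\mathcal P_1$ allows dependence within disjoint pairs. The graph $G^*$ is unknown unless we say otherwise.

## 3 Main results

Our bounds involve the rate
$$\omega_n(k):=\frac1{\sqrt n}+\frac{\sqrt{d\min\{d,k\}}}{n}.$$
Bound (1) corresponds to $\omega_n(d)=n^{-1/2}+d/n$.

### 3.1 A lower bound with one hidden neighbor

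**Theorem 1.** *For each $q\ge2$ there are constants $\sigma_0,c>0$ such that, if $\sigma\ge\sigma_0$ and $d\log n\le cn$, then every estimator $\widetilde\tau$ satisfies*
$$\sup_{P\in\mathcal P_1}P\Big[|\widetilde\tau-\tau|\ge c\,\omega_n(n^{2/q})\Big]\ge\frac25 .$$

See Appendix A for the proof. The distributions used there have bounded scores, so they also meet the assumptions of Theorem 2 in [XWN24]. For $q=2$, the lower bound is of order $n^{-1/2}+d/n$ throughout the stated range.

**The mechanism.** In our construction, $\tau$ is an inner product of two means. One is estimated from the covariates of one group of units, and the other from the scores of a second group. The two estimates can be correlated because the true means are aligned, or because units in the first group imitate hidden partners in the second. Only the first cause contributes to $\tau$, and the data cannot separate the two.

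This is a form of the classical confounding of heterogeneity with contagion [Fel43]. The additional difficulty here is that imitation must leave the scores exactly independent.

### 3.2 An estimator that searches over graphs

Call two indices *linked* in a graph $G$ if they are equal or adjacent. A tuple $\mathbf i=(i_1,\dots,i_K)$ is *$G$-separated* if no two of its entries are linked.

Let $\eta=\sigma^{-5}$, $A_i=\eta Z_iX_i^T$, and $K=\lceil C\log n\rceil$ for a sufficiently large $C$. Define $\widehat\tau_G$ as the average, over all $G$-separated tuples, of
$$\sum_{\ell=1}^Ke_1^T(I-A_{i_1})\cdots(I-A_{i_{\ell-1}})\,\eta Z_{i_\ell}y_{i_\ell}.\tag{2}$$
For the empty graph, this is a U-statistic for a truncated Neumann series, of the kind used in [RLTV08, KV18, CK26].

Since $G^*$ is unknown, we look for a graph whose estimate is stable when further edges are added. Let $(\widehat\tau,\widehat G)$ minimize
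$$\max_{G'}|\widehat\tau_{G\cup G'}-t|\tag{3}$$
over $(t,G)$, where $G$ and $G'$ range over graphs of degree at most $m$. This rule adapts the resilience principle of robust statistics [SCV18], with pairs of observations deleted in place of single observations.

**Theorem 2.** *Suppose that $d\log n\le cn$. For every $P\in\mathcal P_m$, each of the following statements holds with probability at least $3/4$.*

*(a) The IV estimate satisfies $|\widehat\beta_1-\tau|\le C\omega_n(d)$.*

*(b) If $n^{2/q}\le d\le cn^{1-1/q}/\log n$, then $|\widehat\tau-\tau|\le C\omega_n(n^{2/q})$.*

*(c) The estimate based on the true graph satisfies $|\widehat\tau_{G^*}-\tau|\le C/\sqrt n$.*

See Appendix B for the proof. Part (a) is a version of (1), and part (b) is the new upper bound. Part (c) shows that the loss in Theorem 1 comes from not knowing who is paired with whom. Neither the dependence itself nor the non-identical distributions cause it.

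The factor $n^{1/q}$ has a simple interpretation. Among $n$ unrelated units $j$, the product $\langle X_i,Z_j\rangle$ can reach $\sqrt d\,n^{1/q}$ by chance. A hidden link stands out only above this level.

### 3.3 The threshold for the parametric rate

Let $\mathfrak M_n$ be the infimum of the radii $r$ for which some estimator lies within $r$ of $\tau$ with probability at least $3/4$, under every $P\in\mathcal P_m$.

**Corollary 1.** *Fix $m\ge1$, $q\ge2$ and $\sigma\ge\sigma_0(q)$, and suppose that $d\log n\le cn$. If $d\le n^{2/q}$ or $d\log n\le cn^{1-1/q}$, then $\mathfrak M_n\asymp\omega_n(n^{2/q})$. Along any sequence with $d\log n\le cn$,*
$$\mathfrak M_n=O(n^{-1/2})\quad\Longleftrightarrow\quad d=\begin{cases}O(n^{1/2})&\text{if }2\le q\le4,\\ O(n^{1-2/q})&\text{if }q>4.\end{cases}$$

*Proof.* The first claim combines Theorem 1 with parts (a) and (b) of Theorem 2. Next, $\omega_n(n^{2/q})=O(n^{-1/2})$ exactly when $d=O(\max\{n^{1/2},n^{1-2/q}\})$, so Theorem 1 gives necessity. Sufficiency follows from part (a) if $q\le4$, and from the first claim if $q>4$. ∎

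## 4 Consequences for confidence intervals

One might hope for an interval that is valid under spillovers and short when there are none. The next result limits this possibility.

**Theorem 3.** *Under the conditions of Theorem 1, let $\mathcal I$ be an interval that covers $\tau$ with probability at least $0.9$ under every law in $\mathcal P_1$. Then there is a law $P\in\mathcal P_0$, with independent units, such that*
$$P\Big[\operatorname{length}(\mathcal I)\ge c\,\omega_n\big((n/\log n)^{2/q}\big)\Big]\ge\frac34 .$$

See Appendix A for the proof. For $q<4$, any such interval with length $O(n^{-1/2})$ throughout $\mathcal P_0$ requires $d^2=O(n)$. This is the scaling in Corollary 1 of [XWN24].

The discussion after Corollary 2 in that paper suggests that $d\log d=o(n)$ suffices if the interval is widened by a logarithmic factor. The coverage error there contains a term $m_3/\sqrt n$ with $m_3\ge d^{3/2}$, so the formal guarantee is vacuous once $d^3\gg n$. Theorem 3 with $q=2$ shows that no procedure achieves the suggested scaling uniformly when only the scores are assumed independent.

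## 5 Discussion

For estimating one coefficient, independence of the scores is substantially weaker than independence of the units. The difference already appears with unknown pairs, and its size is governed by the tails of the instruments.

Several questions remain open.

- We have no matching upper bound when $d$ is much larger than both $n^{2/q}$ and $n^{1-1/q}/\log n$. We also have not determined the dependence on a growing degree $m$.
- The search (3) takes exponential time, and its analysis uses (A3) rather than mere invertibility of $\Gamma$.
- The lower bound uses the unconditional restriction $\mathbb E[Z_i\varepsilon_i]=0$ of [XWN24]. A conditional mean restriction, or higher moments of the covariates, may change the rate.

## A Proofs of Theorems 1 and 3

### A.1 Main argument

Suppose that $\mathbb M_+$ and $\mathbb M_-$ are mixtures of laws in $\mathcal P_1$ with $\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le1/20$. Suppose also that their targets lie in two intervals at distance $D$ from each other.

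Any estimator then errs by at least $D/2$ with probability at least $19/40$ under one of the mixtures. Moreover, an interval with coverage $0.9$ meets both target intervals with $\mathbb M_+$-probability at least $1-0.1-0.1-0.05=3/4$. It therefore suffices to construct such mixtures, with $\mathbb M_+$ supported on $\mathcal P_0$ for Theorem 3.

To obtain $D\asymp n^{-1/2}$, take i.i.d. units with $X_i=Z_i$ uniform on $\{\pm1\}^d$, and $y_i\in\{\pm1\}$ with conditional mean $\pm cZ_{i1}/\sqrt n$. Pinsker's inequality bounds the total variation. This proves both theorems for bounded $d$.

It remains to obtain the second term of $\omega_n$ when $d\ge d_0$, for a large constant $d_0$. Set $\lambda=1$ for Theorem 1 and $\lambda=\log n$ for Theorem 3. Fix a small numerical constant $\delta\le1/40$. We write $C_0$ for numerical constants that do not depend on $\delta$.

As is common in functional estimation (see, e.g., [WY16]), we use Poisson counts with matched priors. Let $Q_{a,b,r}$ be the law of $(U_1+U_3,\,U_2+U_3)$, where $U_1,U_2,U_3$ are independent Poisson variables with means $a-r$, $b-r$ and $r$.

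**Lemma 1.** *There are laws $\nu_\pm$ for $(a,b,r)$ on $[\lambda,2\lambda]^2\times[0,\delta\lambda]$ with the following properties.*

1. *Under both laws, $a$ and $b$ have mean $3\lambda/2$ and are sub-Gaussian with variance proxy $\lambda$.*
2. *We have $\operatorname{cov}_{\nu_+}(a,b)-\operatorname{cov}_{\nu_-}(a,b)\ge c\lambda$.*
3. *The mixtures $\int Q_{a,b,r}\,d\nu_\pm$ are within $Cn^{-2}$ in total variation.*
4. *If $\lambda=\log n$, then $r=0$ under $\nu_+$.*

**Lemma 2.** *Let $f_0$ be a density. Draw $k$ independent variables with densities $(1+g_h)f_0$, where $\|g_h\|^2_{L^2(f_0)}\le\kappa<1/(2e)$, and list them in uniformly random order. The law $\mathbb S$ of the list satisfies*
$$1+\chi^2(\mathbb S\,\|\,f_0^{\otimes k})\le(1-2e\kappa)^{-1/2}\exp\Big(\frac{2e}k\Big\|\sum_hg_h\Big\|_{L^2(f_0)}^2\Big).$$

Both lemmas are proved in Appendix C.

### A.2 Construction of a hard ensemble

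**Directions.** Put $p=d-1$ and $M=\lfloor n/2\rfloor$. Let $N$ be the largest even integer not exceeding $\delta M/(20\lambda)$, and put $\Lambda=N\lambda$. Then $\Lambda\asymp n$, and $N\ge p$ because $d\log n\le cn$.

There are vectors $v_1,\dots,v_N\in\{\pm1\}^p$ summing to zero such that the matrix $V$ with these rows satisfies
$$\|V\|\le C_0\sqrt N,\qquad\|V\|_{\ell_2\to\ell_q}\le C_0\big(\sqrt p+\sqrt q\,N^{1/q}\big).\tag{4}$$
Indeed, take $N/2$ independent uniform sign vectors and their negatives. Comparison with a Gaussian matrix and Chevet's inequality give both bounds in expectation (see also [BGN75]). Markov's inequality then gives a realization satisfying both. Set $\theta=\min\{1,N^{1/q}/\sqrt p\}$.

**Parameters.** Under hypothesis $\pm$, draw $(a_j,b_j,r_j)_{j\in[N]}$ i.i.d. from $\nu_\pm$. Define $\beta^*=(\tau,\alpha)$ by
$$\alpha=\frac\theta\Lambda\sum_jb_jv_j,\qquad t_j=\langle v_j,\alpha\rangle,\qquad\tau=-\frac1M\sum_ja_jt_j.\tag{5}$$
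Then draw independent Poisson variables $H$ and $H'$ with means $\Lambda+\sum_jb_j$ and $2\Lambda/\delta$. All these variables are parameters, and the law of the data is defined conditionally on them.

Since $\sum_jv_j=0$, we may replace $a_j,b_j$ in (5) by their centered versions $\tilde a_j,\tilde b_j$. Thus
$$\tau=-\frac{\theta}{M\Lambda}\sum_{j,j'}\tilde a_j\tilde b_{j'}\langle v_j,v_{j'}\rangle .$$
Its means $\mu_\pm$ under the two hypotheses differ by $\Delta\ge c\theta p/M$. Since $\|VV^T\|_F^2\le C_0N^2p$, its variance is at most $C\theta^2p/M^2$. Also $\mathbb E\|\alpha\|^2\le p/\Lambda$, and each $t_j$ is centered and sub-Gaussian with variance proxy $C_0p/\Lambda$.

Let $\mathcal E$ be the event that
$$|\tau-\mu_\pm|\le\Delta/4,\qquad\|\alpha\|\le1/2,\qquad\max_j|t_j|\le1,$$
and that $H,H'$ are within a factor two of their conditional means. For $d\ge d_0$ and $d\log n\le cn$, the preceding bounds give $\mathbb P(\mathcal E)\ge0.99$. On $\mathcal E$ we have $H+H'\le M/2$.

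**Units.** Given parameters in $\mathcal E$, form $M$ independent pairs, each consisting of a *sender* and a *receiver*. If $n$ is odd, add one unit equal to $(0,0,0)$.

Each pair has a state $s$. In each of the first $H$ pairs, the state equals $j\in[N]$ or $*$ with probabilities proportional to $b_j$ and $\Lambda$. The next $H'$ pairs have state $\circ$, and the rest have state $\bullet$. With $W$ uniform on $\{\pm1\}^p$, the sender is
$$(y,X,Z)=\begin{cases}(1,\ 0,\ (0,\theta v_j))&\text{in state }j,\\ (0,\ (0,W),\ (0,W))&\text{in state }*,\\ (0,0,0)&\text{otherwise.}\end{cases}$$

The receiver always has $Z=e_1$. In state $s$, it takes treatment $j$ with probability $\pi_s(j)$, where
$$\pi_j(j)=r_j/b_j,\qquad\pi_\circ(j)=\delta(a_j-r_j)/(2\Lambda),$$
and all other values are zero. Note that $\pi_s:=\sum_j\pi_s(j)\le\delta$ and $\sum_ja_j/M\le\delta$.

Let $f_0$ be the uniform density on $[-2,2]$. Write the uniform density on $[-1-t_j,1-t_j]$ as $(1+\varphi_j)f_0$, so that $|\varphi_j|=1$ on $[-2,2]$. Define
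$$g_s=\frac1{1-\pi_s}\sum_j\Big(\frac{a_j}M-\pi_s(j)\Big)\varphi_j,\qquad\text{so that }|g_s|\le4\delta.\tag{6}$$
The receiver's data are as follows.

- If it takes treatment $j$, then $X=(1,v_j)$ and $y$ is uniform on $[-1,1]$.
- If it declines all treatments, then $X=(1,0)$ and $y$ has density $(1+g_s)f_0$.

Let $\mathbb M_\pm$ be the mixture of these laws over the parameters, conditioned on $\mathcal E$, and over a uniformly random labeling of the $n$ units.

### A.3 Verifying the assumptions

**Independence and orthogonality.** Given the state $s$, the receiver's variable $\varepsilon+\tau$ has density
$$f_0\Big[\sum_j\pi_s(j)(1+\varphi_j)+(1-\pi_s)(1+g_s)\Big]=f_0\Big[1+\sum_j\frac{a_j}M\varphi_j\Big].$$
This does not depend on $s$, so the receiver's pair $(Z,\varepsilon)$ is independent of the sender. The mean of this density is $-\sum_ja_jt_j/M=\tau$, so the receiver's score has mean zero.

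In the first $H$ pairs, the sender's mean score is proportional to $(0,\ \theta\sum_jb_jv_j-\Lambda\alpha)=0$. The other senders have zero score. By (4), $|\tau|\le C_0(\Lambda/M)\|\alpha\|\le\|\alpha\|$ for small $\delta$, so that $\|\beta^*\|\le1$. This proves (A1).

The pairs form a dependency graph of degree one, which gives (A4). If every $r_j$ is zero, no receiver depends on a random state, and all units are independent.

**Moments.** A given sender is in state $j$ with probability at most $1/N$, and a given receiver takes treatment $j$ with probability at most $1/N$. Hence (A2) follows, for $\sigma\ge\sigma_0(q)$, from (4), the choice of $\theta$, and Khintchine's inequality for $W$.

**Instrument strength.** For $x=(x_1,x')$, we have
$$n\,x^T\Gamma x\ge Mx_1^2+x_1\Big\langle\sum_jw_jv_j,\,x'\Big\rangle+\frac\Lambda2\|x'\|^2,$$
where $w_j\le4\lambda$ is the expected number of receivers taking treatment $j$. By (4), $\|\sum_jw_jv_j\|\le C_0\Lambda$. The right side is therefore at least $(M-C_0^2\Lambda)x_1^2+\frac\Lambda4\|x'\|^2$. This gives (A3) for small $\delta$ and large $\sigma_0$.

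### A.4 Bounding the total variation

Consider *ideal data*, generated as above except that declining receivers have $y\sim f_0$. After random labeling, these data are a fixed randomization of three sets of counts:

- the number of receivers taking each treatment $j$;
- the number of senders in each state $j$;
- the number of senders in state $*$.

These counts can be defined without conditioning on $\mathcal E$. Given the triples $(a_j,b_j,r_j)$, Poisson thinning shows that the two counts for $j$ have law $Q_{a_j,b_j,r_j}$, independently over $j$. The last count is an independent Poisson variable with mean $\Lambda$.

By Lemma 1, the laws of the counts under the two hypotheses differ by at most $CN/n^2\le0.01$. After conditioning on $\mathcal E$, the two ideal laws therefore differ by at most $0.03$.

We now compare the real and ideal data. Condition on the parameters, the states and the treatment decisions. There are at least $M/2$ declining receivers, and they share the same $(X,Z)$, so their responses are seen in uniformly random order. By Lemma 2, the conditional total variation is at most
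$$C_0\big(\delta+\|\Xi\|_{L^2(f_0)}/\sqrt M\big),$$
where $\Xi$ is the sum of $g_s$ over the declining receivers. Writing $s_h$ for the state of pair $h$, we have
$$\Xi=Mg_\bullet+\sum_{h\le H+H'}\big(\mathbf 1\{h\text{ declines}\}\,g_{s_h}-g_\bullet\big).$$

Fix triples with $\max_j|t_j|\le1$, and leave $H,H'$ unconditioned. This expression is then a constant plus a compound Poisson sum. Let $n_s$ be the expected number of pairs in state $s$, with $n_\bullet=M-\mathbb EH-\mathbb EH'$. We have $\sum_sn_s=M$ and $\sum_sn_s\pi_s(j)=a_j$. Hence (6) gives
$$\mathbb E\,\Xi=\sum_sn_s(1-\pi_s)g_s=0,\qquad\mathbb E\|\Xi\|_{L^2(f_0)}^2\le(8\delta)^2M .$$

Conditioning on $\mathcal E$ costs at most a factor $1/0.99$. Thus each $\mathbb M_\pm$ is within $C_0\delta$ of its ideal version, and $\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le1/20$ for small $\delta$. The target intervals are at distance
$$\frac\Delta2\ge c\,\frac{\sqrt{d\min\{d,(n/\lambda)^{2/q}\}}}{n}.$$
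When $\lambda=\log n$, the mixture $\mathbb M_+$ is supported on $\mathcal P_0$. This proves both theorems. ∎

## B Proof of Theorem 2

### B.1 Proof of part (a)

Color $G^*$ properly with $m+1$ colors. Within a color class, the centered matrices $Z_iX_i^T-\mathbb E[Z_iX_i^T]$ are independent. Each has norm at most $2\sigma^2d$, and both of its variance matrices have norm at most $\sigma^4d$. The matrix Bernstein inequality [Tro12] gives
$$\|\widehat\Gamma-\Gamma\|\le C\sqrt{d\log(n)/n}\le1/(2\sigma)$$
with probability at least $7/8$. On this event, $\|\widehat\Gamma^{-1}\|\le2\sigma$.

With $w=\Gamma^{-T}e_1$ and $\bar\xi=\frac1n\sum_iZ_i\varepsilon_i$, we have
$$\widehat\beta_1-\tau=w^T\bar\xi-w^T(\widehat\Gamma-\Gamma)\widehat\Gamma^{-1}\bar\xi .$$
Here $\mathbb E(w^T\bar\xi)^2\le C/n$, while $\mathbb E\|\bar\xi\|^2$ and $\mathbb E\|w^T(\widehat\Gamma-\Gamma)\|^2$ are at most $Cd/n$. Markov's inequality completes the proof. ∎

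### B.2 An expansion over tuples

We write $\operatorname{Av}$ for an average over indices ranging freely in $[n]$. We need two lemmas, which are proved in Appendix C.

**Lemma 3.** *Let $G$ have degree at most $2m$. Consider a list of at most $k_0\le n/(2m+1)$ indices, of which $k$ are independent and uniform and the others are fixed. The probability that every random entry is linked to another entry is at most $(4k_0(2m+1)/n)^{k/2}$.*

**Lemma 4.** *Fix $E\subset[n]$ and $1\le k\le K$. For $\mathbf i\in[n]^k$, let $h_{\mathbf i}$ be a function of $O_{i_1},\dots,O_{i_k}$ and $(O_j)_{j\in E}$. Suppose that $h_{\mathbf i}=0$ unless $\mathbf i$ is $G^*$-separated and has no entry linked to $E$. Suppose also that $h_{\mathbf i}$ has mean zero in each $O_{i_a}$ when its other arguments are fixed. Then*
$$\|\operatorname{Av}h_{\mathbf i}\|_{L^q}\le(Ck/n)^{k/2}\max_{\mathbf i}\|h_{\mathbf i}\|_{L^q}.$$

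By (A2), $\|\mathbb E[Z_iX_i^T]\|\le\sigma^2$. Together with (A3), this gives
$$\|I-\eta\Gamma\|\le\rho:=\sqrt{1-\sigma^{-6}}\in[\tfrac12,1).$$
Fix $\gamma\in(0,1)$ such that $\rho_1:=\rho(1+\gamma)^2<1$. Choose the constant in $K$ so that $\rho_1^K\le1/n$. We will use the bound $\binom\ell k\le(1+\gamma)^\ell\gamma^{-k}$.

Put $\xi_i=\eta Z_i\varepsilon_i$. Since $\eta Z_iy_i=A_i\beta^*+\xi_i$, the sum (2) telescopes to $\tau+\sum_{\ell\le K}F_\ell-F_{K+1}$, where
$$F_\ell=e_1^T\prod_{a<\ell}(I-A_{i_a})\,\xi_{i_\ell},\qquad F_{K+1}=e_1^T\prod_{a\le K}(I-A_{i_a})\,\beta^* .$$
Let $\chi_G$ be the indicator that a tuple is $G$-separated. If $G$ has degree at most $2m$, then at least half of all tuples are separated. Hence
$$|\widehat\tau_G-\tau|\le2\sum_{\ell=1}^{K+1}\big|\operatorname{Av}[\chi_GF_\ell]\big|.\tag{7}$$

We expand both factors in (7). First, split each $I-A_i$ into its mean and its centered part. This gives $F_\ell=\sum_TF_{\ell,T}$, where $T$ is the set of positions carrying a centered factor. For $\ell\le K$, the score counts as a centered factor, so that $\ell\in T\subseteq[\ell]$. For $\ell=K+1$, the set $T\subseteq[K]$ is arbitrary.

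Second, Möbius inversion gives
$$\chi_G(\mathbf i)=\sum_{S\subseteq[K]}\phi_G(\mathbf i_S),\qquad\phi_G(\mathbf i_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\chi_G(\mathbf i_{S'}).$$
We have $|\phi_G(\mathbf i_S)|\le2^{|S|}$. Moreover, $\phi_G(\mathbf i_S)=0$ if some entry of $\mathbf i_S$ is linked to no other entry, because the terms then cancel in pairs. In particular, sets with $|S|=1$ contribute nothing.

If $G\supseteq G^*$, then $\chi_G(\mathbf i)=\chi_G(\mathbf i)\chi_{G^*}(\mathbf i_T)$. Therefore
$$\operatorname{Av}[\chi_GF_\ell]=\sum_{S,T}R_{\ell,S,T}(G),\qquad R_{\ell,S,T}(G)=\operatorname{Av}\big[\phi_G(\mathbf i_S)\,\bar F(\mathbf i_{S\cup T})\big].$$
Here $\bar F$ is $\chi_{G^*}(\mathbf i_T)$ times the average of $F_{\ell,T}$ over the positions outside $S\cup T$. Note that $\bar F$ does not depend on $G$.

In $\bar F$, each averaged matrix equals $I-\eta\Gamma$, and each remaining mean matrix has norm at most $2$. For a fixed unit vector $v$, condition (A2) gives
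$$\big\|\,\|v^T(A_i-\mathbb EA_i)\|\,\big\|_{L^q}\le2\sqrt d,\qquad\|v^T\xi_i\|_{L^q}\le1 .$$
The centered factors are independent when $\chi_{G^*}(\mathbf i_T)=1$. Applying these bounds one factor at a time, we obtain
$$\|\bar F\|_{L^q}\le\rho^{\ell-1}\,4^{|S|}\,(4\sqrt d)^{|T\setminus\{\ell\}|}.\tag{8}$$

### B.3 Proof of part (b)

Let $D=\max_{G'}|\widehat\tau_{G^*\cup G'}-\tau|$. The minimum in (3) is at most $D$. Hence both $\widehat\tau$ and $\tau$ are within $D$ of $\widehat\tau_{\widehat G\cup G^*}$, and $|\widehat\tau-\tau|\le2D$. It suffices to bound $\mathbb ED$.

Write $s=|S|$, $s_1=|S\cap[\ell]|$ and $k=|T\setminus S|$. Let $J(\mathbf i_S)$ be the average of $\bar F$ over the positions in $T\setminus S$. Hölder's inequality and Lemma 3 give
$$|R_{\ell,S,T}(G)|\le2^s(Cs/n)^{\frac s2(1-\frac1q)}\big(\operatorname{Av}|J|^q\big)^{1/q},$$
simultaneously for all $G\supseteq G^*$ of degree at most $2m$. We use the convention $0^0=1$.

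Apply Lemma 4 to $J$, taking $E$ to be the set of entries of $\mathbf i_{T\cap S}$, and then use (8). For $\ell\le K$, this yields
$$\mathbb E\max_G|R_{\ell,S,T}(G)|\le\rho^{\ell-1}C^{s+k}\Big(\frac s{n^{1-1/q}}\Big)^{s/2}\Big(\frac kn\Big)^{k/2}d^{(s_1+k-1)/2}.$$

Given $(s,s_1,k)$, there are at most $\binom\ell{s_1}K^{s-s_1}2^s\binom\ell k$ pairs $(S,T)$. Also $K\le\sqrt d$, because $d\ge n^{2/q}$ and $n$ is large. Put $x=\sqrt{d/n^{1-1/q}}$ and $z=\sqrt{d/n}$. The terms with given $(\ell,s,k)$ then contribute at most
$$C\rho_1^\ell\,d^{-1/2}\,(C\sqrt s\,x)^s\,(C\sqrt k\,z)^k.\tag{9}$$

The upper bound on $d$ ensures that $C\sqrt K\,z\le C\sqrt K\,x\le1/2$. Hence
$$\sum_{k=1}^K(C\sqrt k\,z)^k\le Cz,\qquad\sum_{s=2}^K(C\sqrt s\,x)^s\le Cx^2 .$$
For $\ell\le K$, the set $T$ is nonempty, so $(s,k)\ne(0,0)$. Since $s=1$ contributes nothing, these terms sum to at most $Cd^{-1/2}(z+x^2)$.

For $\ell=K+1$, bound (9) holds without the factor $d^{-1/2}$, and the total contribution is at most $C\rho_1^K\le C/n$. By (7),
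$$\mathbb ED\le C\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n^{1-1/q}}\Big).$$
Markov's inequality completes the proof. ∎

### B.4 Proof of part (c)

Now $G=G^*$ is deterministic. Write $k=|T|$ and $j=|S\setminus T|$. For fixed $\mathbf i_T$, Lemma 3 shows that $\phi_G(\mathbf i_S)$ is nonzero for at most a fraction $(CK/n)^{j/2}$ of the choices of $\mathbf i_{S\setminus T}$.

Average over these positions first, and then apply Lemma 4 to all positions in $T$, with $E=\emptyset$. By (8),
$$\mathbb E|R_{\ell,S,T}(G^*)|\le\rho^{\ell-1}C^{k+j}(k/n)^{k/2}(K/n)^{j/2}d^{|T\setminus\{\ell\}|/2}.$$
The sum of $C^j(K/n)^{j/2}$ over $S$ is at most $2^k(1+C\sqrt{K/n})^K\le2^{k+1}$. For $\ell\le K$, the sum over $S$ and $T$ is therefore at most
$$C\rho_1^\ell d^{-1/2}\sum_{k=1}^K\big(C\sqrt{kd/n}\big)^k\le C\rho_1^\ell/\sqrt n,$$
where we used $d\log n\le cn$. The case $\ell=K+1$ again contributes at most $C/n$. The claim follows from (7) and Markov's inequality. ∎

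## C Some auxiliary results

### C.1 Proof of Lemma 1

The probability generating function of $Q_{a,b,r}$ at $(1+x,1+z)$ is $\Phi=\exp(ax+bz+rxz)$. It satisfies $\partial_r\Phi=\partial_a\partial_b\Phi$.

**The case $\lambda=1$.** Let $\psi\ge0$ be a nonzero smooth function supported in the interior of the box. Give $\nu_\pm$ the densities
$$\delta^{-1}\pm(\partial_a\partial_b\psi+\partial_r\psi),$$
with $\psi$ scaled so that both are nonnegative. Integration by parts gives $\int\Phi\,(\partial_a\partial_b\psi+\partial_r\psi)=0$, so the two mixtures are identical. It also shows that $a$ and $b$ have mean $3/2$ and covariance $\pm\int\psi$. Sub-Gaussianity follows from Hoeffding's lemma.

**The case $\lambda=\log n$.** We use a bivariate form of the identity in [KK66] between Gaussian mixtures of Poisson laws and counts that arrive in pairs. Let $\tilde a=a-3\lambda/2$ and $\tilde b=b-3\lambda/2$ each have law $N(0,\delta\lambda)$.

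- Under $+$, take $\tilde a=\tilde b$ and $r=0$.
- Under $-$, take $\tilde a,\tilde b$ independent and $r=\delta\lambda$.

In both cases,
$$\mathbb E\Phi=\exp\big(\tfrac32\lambda(x+z)+\tfrac12\delta\lambda(x+z)^2\big).$$
If a Poisson mean is negative, $\Phi$ still defines a signed measure, whose total absolute mass is at most $e^{2|\tilde a|+2|\tilde b|}$. The two signed mixtures are therefore well defined and equal.

The pair $(a,b)$ leaves $[\lambda,2\lambda]^2$ with probability at most $2e^{-\lambda/(8\delta)}$. By Cauchy–Schwarz, this event contributes absolute mass at most
$$2\exp\big(16\delta\lambda-\lambda/(16\delta)\big)\le2n^{-2}.$$
Define $\nu_\pm$ by conditioning on the box, which gives property 3. The truncation is symmetric and lies beyond three standard deviations. It thus preserves the means and the sub-Gaussian bound, and leaves a covariance gap of at least $\delta\lambda/2$. ∎

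### C.2 Proof of Lemma 2

We follow the approach through elementary symmetric polynomials in [HN24]. Let $T_l$ be the average of $g_{h_1}\otimes\dots\otimes g_{h_l}$ over distinct indices. Expanding the likelihood ratio into orthogonal terms gives
$$1+\chi^2=\sum_{l=0}^k\binom kl\|T_l\|^2 .$$

Let $\zeta$ be a standard complex Gaussian vector on the span of the $g_h$, and put $z_h=\langle g_h,\zeta\rangle$. Since $T_l$ is symmetric, $\mathbb E|\langle T_l,\zeta^{\otimes l}\rangle|^2=l!\,\|T_l\|^2$. Writing $\mathsf e_l$ for the elementary symmetric polynomial of degree $l$, we obtain
$$\binom kl\|T_l\|^2=\frac{\mathbb E|\mathsf e_l(z)|^2}{k(k-1)\cdots(k-l+1)}\le t^{2l}\,\mathbb E|\mathsf e_l(z)|^2,\qquad t=\sqrt{e/k}.$$
Homogeneous polynomials in $\zeta$ of different degrees are orthogonal. Therefore
$$1+\chi^2\le\mathbb E\prod_h|1+tz_h|^2\le\mathbb E\exp\Big(2t\operatorname{Re}\sum_hz_h+t^2\sum_h|z_h|^2\Big).$$
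Now apply Cauchy–Schwarz. We have $\mathbb E\exp(4t\operatorname{Re}\sum_hz_h)=\exp(4t^2\|\sum_hg_h\|^2)$. By convexity, $\mathbb E\exp(2t^2\sum_h|z_h|^2)\le(1-2e\kappa)^{-1}$. ∎

### C.3 Proof of Lemma 3

On the stated event, join two positions when their entries are linked. Choose a spanning forest rooted at all fixed positions, and at one position in each component that contains no fixed position. At most $k/2$ random positions are roots.

There are at most $2^k$ choices of random roots. Each other random position has at most $k_0$ possible parents, and is linked to a given parent with conditional probability at most $(2m+1)/n$. A union bound gives the claim. ∎

### C.4 Proof of Lemma 4

First let $q$ be an even integer, and expand $\mathbb E(\operatorname{Av}h_{\mathbf i})^q$. Each term involves a list of $qk$ indices, and we may assume that none is linked to $E$. If some entry is linked to no other entry, then its observation is independent of all the other observations in the term. Integrating it out gives zero.

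By Lemma 3, at most a fraction $(Ck/n)^{qk/2}$ of the terms remain. By Hölder's inequality, each is at most $\max_{\mathbf i}\|h_{\mathbf i}\|_{L^q}^q$ in absolute value. This proves the claim for even $q$.

For general $q$, consider the linear map that centers each $h_{\mathbf i}$ in its $k$ arguments $O_{i_a}$ and then averages. Centering has norm at most $2^k$ on every $L^{q'}$. So this map has norm at most $(Ck/n)^{k/2}$ from $\ell^\infty(L^{q'})$ to $L^{q'}$, for both $q'=2$ and $q'=2\lceil q/2\rceil$. The Riesz–Thorin theorem for mixed norms gives the same bound at $q'=q$. ∎
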